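# Truth-tracking with a Biased Majority: Overlap Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic approval voting seeks a hidden correct alternative from the ballots that $n$ voters cast on a single question with $m$ alternatives. Rules that weight ballots by their size have been justified for independent voters. We allow unknown shared biases, and assume that being correct affects only an alternative's own approvals and never lowers them. We define a weighted approval rule that discounts ballots for overlapping more than their sizes explain. Suppose that voters are sampled from a population whose biases are a priori symmetric in the alternatives, and that some positive fraction of it, however small, is unbiased and competent on average. Then the rule elects the truth with probability tending to one as $m\to\infty$ with $\ln m=o(n)$. In the same setting, all size approval rules with nonnegative weights can fail. Without symmetry, suppose that a fraction $\beta$ of the voters recognize the truth and spread their other approvals evenly. Then the rule ranks the truth among the first $O(1/\beta^2)$ alternatives, unless it is one of $O(1/\beta^2)$ exceptions determined by the biases. This list size is optimal up to a constant factor.

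## 1 Introduction

In epistemic social choice, a vote is evidence about a hidden *ground truth*. When only one question is asked, there is no track record from which to learn whose evidence is good. The surprisingly popular method (Prelec, Seung, and McCoy 2017) compensates by asking voters to predict one another. Allouche, Lang, and Yger (2022) proposed to use approval ballots alone: the *size* of a ballot indicates its reliability, so small ballots should weigh more.

Their analysis assumes independent voters. They close by naming two threats: ignorant voters who cast small ballots anyway, and a large overconfident group that drowns out hesitant experts. Both raise a basic question. *Can approval ballots on one question reveal the truth when most voters are ignorant and wrong in the same way?*

With many alternatives, they can. Almost all alternatives are wrong, so the size of a ballot measures how often its author errs. For the same reason, the *overlap* of two ballots measures how often their authors err together. A single profile thus carries information about the dependence among voters.

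Our rule reweights the voters so as to flatten the approval scores, and pays an entropy cost for doing so. A bias that affects many alternatives is worth removing. The advantage of the truth affects only one alternative, and a fixed share of it survives.

Throughout, we assume that being correct changes only an alternative's own approvals and never removes one. Under this assumption we prove the following.

- **A jury theorem without an independent or competent majority** (Theorem 1). Voters are sampled from a fixed random population whose law is symmetric in the alternatives. If a positive fraction of it is unbiased and competent on average, the rule is correct with probability tending to one as $m\to\infty$ with $\ln m=o(n)$. The rule knows nothing about the population. Both growth conditions are necessary.
- **Size weights do not suffice** (Theorem 2). In this setting, all size approval rules with nonnegative weights can fail together, even if 99% of the voters are independent, unbiased and weakly competent.
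- **An optimal shortlist under arbitrary biases** (Theorems 3 and 5). Suppose that a fraction of order $\beta$ of the voters recognize the truth and spread their other approvals evenly. With a sufficiently small tolerance parameter, the rule gives the truth rank $O(1/\beta^2)$, except for $O(1/\beta^2)$ possible truths. No rule can guarantee a smaller order.
- **An optimal cumulative error bound** (Theorems 4 and 5). If the biases also have a symmetric law, let $e_m$ be the probability that the truth has this support and is not the unique winner. Then $\sum_m e_m/m=O(1/\beta^2)$, whatever the dependence. This order is again optimal.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 introduces the rule. Section 5 proves the jury theorem and the failure of size rules. Section 6 treats finite elections, Section 7 gives the lower bounds, and Section 8 discusses limitations.

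## 2 Related Work

**Epistemic social choice.** Noise models for approval ballots are studied by Procaccia and Shah (2015) and Caragiannis and Micha (2017). Allouche, Lang, and Yger (2022) obtain size approval rules (Alcalde-Unzu and Vorsatz 2009) as maximum likelihood estimators. Jury theorems for dependent voters typically fix a standard rule and require small average correlation (Ladha 1992; Pivato 2017). Karge (2026) considers approval voting with dependence through an opinion leader. Dietrich and Spiekermann (2013) allow general common causes, and show that a large majority then remains fallible. We also allow general common causes, and correct for them by reweighting.

**Crowdsourcing.** Shah, Zhou, and Peres (2015) design incentives for approval ballots. Meir et al. (2019) give more weight to workers who are close to the others, roughly the opposite of our correction. Steinhardt, Valiant, and Charikar (2016) tolerate an adversarial majority by using some trusted ratings. Charikar, Steinhardt, and Valiant (2017) also study returning a list of answers. We use no trusted information, but our adversary cannot act against the truth. This restriction is akin to those in semirandom models (Feige and Kilian 2001) and in regression with oblivious outliers (d'Orsi, Novikov, and Steurer 2021).

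**Reweighting.** Our objective combines minimum-variance weighting (Capon 1969) with regularized maximum entropy and entropy balancing (Dudík, Phillips, and Schapire 2007; Hainmueller 2012). Separating a sparse signal from dense confounding is familiar in factor models (Wang et al. 2017). The proofs use the Pythagorean inequality of Csiszár (1975), a stability argument in the style of Bousquet and Elisseeff (2002), and an entropy count like that behind Chang's inequality (Impagliazzo, Moore, and Russell 2014). What is new, to our knowledge, is the recovery guarantees, which need no factor model, and the matching lower bounds.

## 3 Framework

There are $n$ voters and a set $[m]$ of $m\ge2$ alternatives, one of which is the ground truth $a^*$. A profile is a matrix $A\in\{0,1\}^{n\times m}$, whose row $A_i$ we identify with the ballot of voter $i$. Empty and full ballots are allowed.

The *baseline profile* $B$ records whether voter $i$ would approve $b$ if $b$ were wrong. The observed profile is

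$$A=B+z\,\mathbf e_{a^*}^{\top},\qquad z\in\{0,1\}^n,\quad z_i\le 1-B_{ia^*},\tag{1}$$

where $\mathbf e_{a^*}$ is a standard basis vector. The voters in $Z=\{i:z_i=1\}$ are *informed*: they approve $a^*$ because it is true. A rule sees $A$, but neither $B$ nor $Z$. The requirement $z\ge0$ is the analogue of the monotonicity condition of Imbens and Angrist (1994).

**Example 1.** In the Condorcet noise model, voter $i$ classifies each alternative correctly with probability $p_i$, independently. For $p_i\ge1/2$ this has the form (1). The entries of $B_i$ are Bernoulli$(1-p_i)$, and the voter is informed with probability $2p_i-1$. A voter who ignores the truth has $z_i=0$ and any baseline ballot. She may guess, copy a leader, or collude with others.

To let $n$ and $m$ grow, we sample elections from a population. A *type* is a pair $f\le t$ in $\{0,1\}^{\mathbb N}$. Here $f_b$ indicates approval of $b$ when it is wrong, and $t_b$ indicates approval of $b$ when it is true.

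**Definition 1 (Population).** A *population* is a random probability measure $Q$ on types. An election is generated by drawing $Q$, then $n$ independent types from $Q$, and an independent uniform $a^*\in[m]$. Only the first $m$ alternatives appear on the ballots. The population is *neutral* if the law of $Q$ is invariant under finite permutations of the alternatives.

The randomness of $Q$ represents common causes, such as rumors or misleading evidence. Neutrality concerns only its law. The realized $Q$ may favor some wrong alternatives heavily.

**Definition 2 (Sound subpopulation).** A probability measure $H$ is a *sound subpopulation* of $Q$ if:

1. $\alpha H\le Q$ for some $\alpha>0$;
2. $H(f_b=1)$ is the same for all $b$;
3. $H(t_b>f_b)>0$ for all $b$.

Both $H$ and $\alpha$ may depend on $Q$. The members of $H$ may themselves be biased, provided that their biases cancel on average.

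## 4 The Overlap Rule

A *weight vector* is a probability vector $u$ on the voters. Write $u(Z)=\sum_{i\in Z}u_i$, and let $D(u)=\sum_i u_i\ln(nu_i)$ be its Kullback–Leibler divergence from equal weights. Fix a tolerance $\varepsilon\ge0$, and for a score vector $s$ put

$$C_\varepsilon=\{s:\max_b s_b-\min_b s_b\le\varepsilon\},\qquad \Psi_\varepsilon(s)=\tfrac12\operatorname{dist}(s,C_\varepsilon)^2,$$

where the distance is Euclidean.

**Definition 3 (Overlap rule).** For a profile $X$, let $w(X)$ be the weight vector that minimizes

$$\Phi_X(u)=D(u)+\Psi_\varepsilon(X^\top u),$$

and let $V(X)$ be the minimum. The *overlap rule* ranks the alternatives by their weighted approval scores $A^\top w(A)$.

The objective is strictly convex, so the weights are unique and can be computed by convex programming. They are positive, because $x\ln x$ has slope $-\infty$ at zero.

Define the *residual* $r(X)$ as $s-\operatorname{proj}_{C_\varepsilon}(s)$, where $s=X^\top w(X)$. It is the gradient of $\Psi_\varepsilon$ at $s$. The optimality condition is therefore

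$$\ln w_i(X)+(X\,r(X))_i\ \text{ does not depend on } i.\tag{2}$$

**Example 2.** For $\varepsilon=0$, the residual is the centered score vector, and (2) becomes

$$w_i\ \propto\ \exp\Big(-\sum_j w_j\Big(|A_i\cap A_j|-\frac{|A_i||A_j|}{m}\Big)\Big).$$

The inner term is the overlap in excess of what the two sizes predict. If it vanishes for all $i\ne j$, then $\ln w_i+w_i|A_i|(1-|A_i|/m)$ is constant. In that case the weights decrease with size, for sizes up to $m/2$.

We analyze the rule by comparing it with its run on the unobserved baseline. From now on,

$$w=w(B),\qquad r=r(B),\qquad V=V(B),\qquad \zeta=w(Z).$$

Note that $\|r\|_2^2\le2V$. The first lemma says that a group with flat baseline scores cannot lose much weight, whatever the other voters do.

**Lemma 1.** *Let $u$ be a weight vector. If $u(Z)=1$, then $\zeta\ge\exp(V-\Phi_B(u))$. If $u(Z)>0$, then*

$$\zeta\ge\exp\big(-(\Phi_B(u)+\ln2)/u(Z)\big).$$

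*Proof.* We have $D(u)-D(w)=\mathrm{KL}(u\|w)+\langle\ln w,u-w\rangle$. By convexity, $\Psi_\varepsilon(B^\top u)-\Psi_\varepsilon(B^\top w)\ge\langle Br,u-w\rangle$. The two inner products sum to zero by (2), so

$$\mathrm{KL}(u\|w)\le\Phi_B(u)-V.$$

Apply the data processing inequality to the indicator of $Z$. It gives $\mathrm{KL}(u\|w)\ge u(Z)\ln(1/\zeta)-h_2(u(Z))$, where $h_2$ is the binary entropy. Both claims follow, since $h_2(1)=0$, $h_2\le\ln2$ and $V\ge0$. ∎

The rule also tries to flatten the score of the truth. The next lemma shows that it removes at most half of the advantage $\zeta$, up to residual terms.

**Lemma 2.** *The final scores $s'=A^\top w(A)$ satisfy, for every $b\ne a^*$,*

$$s'_{a^*}-s'_b\ \ge\ \frac\zeta2-\varepsilon-\frac32|r_{a^*}|-|r_b|.$$

*Proof.* Write $a=a^*$, $w'=w(A)$, $r'=r(A)$, $s=B^\top w$ and $h=w'-w$. By (1),

$$Ar'-Br=A(r'-r)+r_az,\qquad A^\top h=s'-s-\zeta\,\mathbf e_a.$$

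Pinsker's inequality, applied in both directions, gives $\|h\|_1^2\le\langle\ln w'-\ln w,h\rangle$. Using (2) for both profiles, we get

$$\begin{aligned}\|h\|_1^2&\le-\langle Ar'-Br,h\rangle\\&=-\langle r'-r,s'-s\rangle+\zeta(r'_a-r_a)-r_a\langle z,h\rangle.\end{aligned}$$

The residual of a projection onto a closed convex set is firmly nonexpansive, that is, $\langle r'-r,s'-s\rangle\ge\|r'-r\|_2^2$. The first two terms therefore sum to at most $\max_x(\zeta x-x^2)=\zeta^2/4$. Since the entries of $h$ sum to zero, $|\langle z,h\rangle|\le\|h\|_1/2$. Thus

$$\|h\|_1^2\le\frac{\zeta^2}4+\frac{|r_a|}2\|h\|_1,\qquad\text{so}\qquad\|h\|_1\le\frac{\zeta+|r_a|}2.$$

Under the weights $w$, the lead of $a$ over $b$ in $A$ is $\zeta+s_a-s_b$. This is at least $\zeta-\varepsilon-|r_a|-|r_b|$, because $s-r\in C_\varepsilon$. Passing to $w'$ changes the lead by at most $\|h\|_1$. ∎

Finally, an alternative can have a large residual only if deleting it lowers $V$. Let $B_S$ consist of the columns of $B$ in a nonempty set $S$.

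**Lemma 3.** $\;V(B_S)+\frac12\sum_{b\notin S}r_b^2\le V$.

*Proof.* The restriction of $B^\top w-r$ to $S$ has range at most $\varepsilon$. Hence $\Phi_{B_S}(w)\le D(w)+\frac12\sum_{b\in S}r_b^2$. Compare this with $V=D(w)+\frac12\|r\|_2^2$. ∎

## 5 Neutral Populations and Truth-tracking

### 5.1 The Jury Theorem

**Theorem 1.** *Fix a neutral population that almost surely has a sound subpopulation. The probability that $a^*$ is the unique winner of the overlap rule tends to one in each of the following limits:*

1. *$\varepsilon=0$, and first $n\to\infty$ (taking the lower limit), then $m\to\infty$;*
2. *$m\to\infty$ and $\rho:=n/\ln m\to\infty$, with $\varepsilon=(\ln\rho)^{-1/2}$.*

*Proof.* By neutrality we may take $a^*=1$. We show that all residuals become small while $\zeta$ does not. Let $H$ and $\alpha$ be as in Definition 2, and put $K=\ln(1/\alpha)$.

*Step 1: the limiting value.* For a finite nonempty $S\subset\mathbb N$, let $Q_S$ be the law of $(f_b)_{b\in S}$ under $Q$. Define

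$$v(S)=\min_\nu\big\{\mathrm{KL}(\nu\|Q_S)+\Psi_0(\mathbb E_\nu f)\big\},$$

where $\nu$ ranges over distributions on $\{0,1\}^S$. Taking the marginal of $H$ shows that $v(S)\le K$.

Optimal weights are equal on identical ballots. So $V(B_S)$ is the same minimum, with $Q_S$ replaced by the empirical distribution and $\Psi_0$ by $\Psi_\varepsilon$. On the finite support of $Q_S$, the ratios of empirical to true probabilities tend to one. Also, $\Psi_\varepsilon\to\Psi_0$ uniformly on $[0,1]^S$ as $\varepsilon\to0$. Hence, conditionally on $Q$ and in both limits,

$$V(B_S)\to v(S)\quad\text{in probability, for each fixed } S.\tag{3}$$

By Lemma 3, $v$ is monotone under inclusion.

*Step 2: half of the alternatives have the same value as all of them.* Let $v_\infty$, $v_{\rm odd}$ and $v_{\rm even}$ be the suprema of $v(S)$ over finite sets of all, odd and even alternatives respectively. By neutrality, these three finite random variables have the same law. Since $v_{\rm odd},v_{\rm even}\le v_\infty$, they are almost surely equal.

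Condition on such a $Q$, and fix $\eta>0$. Below, "eventually" means with conditional probability tending to one in the limit considered.

*Step 3: eventually $V\le v_\infty+\eta$.* In the first limit, this follows from (3).

In the second, let $\nu$ attain $v([m])$, let $g$ be its density with respect to $Q_{[m]}$, and set $T=\rho^{1/4}$. Since $\mathbb E_Q[g\ln g]\le K$ and $x\ln x\ge-1$,

$$\tau:=\nu(g>T)\le\frac{K+1}{\ln T}=o(\varepsilon).$$

Let $\nu'$ be $\nu$ conditioned on $g\le T$. Its density $g'$ is at most $2T$ for large $\rho$. Its coordinate means differ from those of $\nu$ by at most $\tau$, and

$$\mathrm{KL}(\nu'\|Q_{[m]})\le\frac{\mathrm{KL}(\nu\|Q_{[m]})}{1-\tau}-\ln(1-\tau)=\mathrm{KL}(\nu\|Q_{[m]})+o(1).$$

Apply Hoeffding's inequality to the $m+2$ functions $g'$, $g'\ln g'$ and $g'f_b$. With probability $1-O(1/m)$, all their empirical means are within $O(T\ln T/\sqrt\rho)=o(\varepsilon)$ of their expectations. The weights $u_i\propto g'(B_i)$ then satisfy

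$$D(u)\le\mathrm{KL}(\nu\|Q_{[m]})+o(1),\qquad\|B^\top u-\mathbb E_\nu f\|_\infty\le\varepsilon/2.$$

Adding a vector of sup norm at most $\varepsilon/2$ to a point of $C_0$ gives a point of $C_\varepsilon$. Hence $\Psi_\varepsilon(B^\top u)\le\Psi_0(\mathbb E_\nu f)$, and $V\le v([m])+o(1)$.

*Step 4: the residuals.* By Step 2, there are finite sets $S_1$ of odd alternatives and $S_2$ of even alternatives with $v(S_k)\ge v_\infty-\eta$. By (3) and Step 3, eventually $V-V(B_{S_k})\le3\eta$ for $k=1,2$. Every alternative lies outside one of these sets. Lemma 3 gives $\max_b r_b^2\le6\eta$.

*Step 5: the informed voters.* Give each voter a weight $u_i$ proportional to the value of $dH/dQ\le1/\alpha$ at her type. By the law of large numbers, $D(u)\to\mathrm{KL}(H\|Q)\le K$ and $u(Z)\to\delta:=H(t_1>f_1)>0$.

Moreover, $\Psi_\varepsilon(B^\top u)\to0$ in probability. In the first limit, this is again the law of large numbers. In the second, Hoeffding's inequality eventually puts all scores within $O(\alpha^{-1}\rho^{-1/2})=o(\varepsilon)$ of the common value $H(f_b=1)$.

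By Lemma 1, eventually $\zeta\ge\zeta_0:=\exp(-2(K+1)/\delta)$. By Lemma 2, the truth then leads every other alternative by at least

$$\zeta_0/2-\varepsilon-\tfrac52\sqrt{6\eta}.$$

Since $\zeta_0$ does not depend on $\eta$, we can choose $\eta$ so that this is eventually positive. Fatou's lemma removes the conditioning on $Q$. ∎

**Interpretation.** The sound subpopulation offers a way to remove all biases at once, at cost at most $\ln(1/\alpha)$. Under neutrality, half of the alternatives already call for nearly the full correction. No single baseline column then adds anything, and only the truth can stand out.

### 5.2 Size Approval Rules

A size approval rule gives $b$ the score $\sum_{i:b\in A_i}c_{|A_i|}$. Call it *nonnegative* if $c_1,\dots,c_{m-1}$ are nonnegative and not all zero. Standard approval voting and the Jaccard rule $c_j=1/j$ are examples. The next result applies even if the size weights are chosen with hindsight.

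**Theorem 2.** *For all $\alpha,\gamma\in(0,1)$, there is a neutral population with a sound subpopulation of independent voters, of mass $\alpha$, such that for every $m$,*

$$\limsup_{n\to\infty}\Pr(a^*\text{ wins under some nonnegative size approval rule})\le\gamma+(1-\gamma)^m.$$

*Proof.* Each alternative is independently a *decoy* with probability $\gamma$. Let $\delta=\min\{1/2,(1-\alpha)/(24\alpha)\}$. Each voter is an expert with probability $\alpha$. She draws a personal parameter $\xi$ and then makes independent approval decisions as follows.

- An expert has $\xi$ uniform on $[0.2,0.3]$. She approves each wrong alternative with probability $\xi$, and the truth with probability $\xi+\delta$.
- A non-expert has $\xi$ uniform on $[0.1,0.3]$ and ignores the truth. She approves each decoy with probability $\xi+0.1$, and each other alternative with probability $\xi$.

The experts are sound. Except with probability $\gamma+(1-\gamma)^m$, the truth is not a decoy and some $b$ is. Fix such a configuration and a size $1\le j\le m-1$. Let $R$ count a non-expert's approvals outside $\{a^*,b\}$, and put

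$$I=\int_{0.2}^{0.3}\Pr(\mathrm{Bin}(m-2,\xi)=j-1)\,d\xi,\qquad I'=\int_{0.1}^{0.3}\Pr\nolimits_\xi(R=j-1)\,d\xi.$$

Per voter, the expected lead of $b$ over $a^*$ on ballots of size $j$ is

$$d_j=\tfrac12(1-\alpha)I'-10\alpha\delta I.$$

To compare the integrals, let $R^+$ be $R$ plus an independent Bernoulli$(\xi)$ variable. The derivative of $\Pr_\xi(R^+\ge j)$ in $\xi$ is a sum of $m-1$ terms. Each is the probability that $R^+$, with one summand deleted, equals $j-1$.

After the deletion, we have either the law of $R$, or that law with one parameter lowered from $\xi+0.1$ to $\xi$. Lowering it multiplies any point probability by at most $(1-\xi)/(0.9-\xi)\le7/6$. Therefore

$$\begin{aligned}\tfrac76(m-1)I'&\ge\Pr\nolimits_{0.3}(R^+\ge j)-\Pr\nolimits_{0.1}(R^+\ge j)\\&\ge\Pr(\mathrm{Bin}(m-1,0.3)\ge j)-\Pr(\mathrm{Bin}(m-1,0.2)\ge j)\\&=(m-1)I,\end{aligned}$$

where the second inequality is stochastic domination. It follows that $d_j\ge(1-\alpha)(\frac37-\frac{10}{24})I>0$.

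By the law of large numbers, $b$ eventually has more approvals than $a^*$ in each size class $1,\dots,m-1$. It then beats $a^*$ under every nonnegative size approval rule. ∎

The plug-in Condorcet rule of Allouche, Lang, and Yger gives negative weight to ballots larger than $m/2$. It also fails on this population when $m$ is large. Its weights are bounded, and they exceed a positive constant on sizes up to $0.45m$. Larger ballots are exponentially rare, while $\sum_jd_j=(1-\alpha)/10-\alpha\delta$ is a positive constant.

## 6 Finite Elections

### 6.1 Arbitrary Biases

We now drop both sampling and neutrality. The strength of the informed voters is measured as follows.

**Definition 4 (Support).** For $\beta\in(0,1]$, the truth is *$\beta$-supported* if some weight vector $u$ has $u(Z)=1$ and $\Phi_B(u)\le\ln(1/\beta)$.

**Proposition 1.**

1. *The truth is $\beta$-supported if there is a group of at least $2\beta n$ informed voters in which the approval frequencies of the wrong alternatives differ by at most $\varepsilon$.*
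2. *Suppose that at least $\alpha n$ voters are experts. Expert $i$ approves each wrong alternative with probability $q_i$ and is informed with probability at least $\delta$, and all these events are mutually independent. Let $\beta=\alpha\delta/4$. Whatever the other voters do, $\beta$-support fails with probability at most*

$$e^{-\beta n/2}+\min\Big\{2me^{-\beta n\varepsilon^2},\ \frac m{3\beta n}\Big\}.$$

*Proof.* For part 1, let $u$ be uniform on the group. Changing only coordinate $a^*$, by at most 1, moves $B^\top u$ into $C_\varepsilon$. Hence $\Phi_B(u)\le\ln\frac1{2\beta}+\frac12<\ln\frac1\beta$.

For part 2, Chernoff's bound gives at least $2\beta n$ informed experts, except with probability $e^{-\beta n/2}$. Condition on this group. Its approval frequencies for the wrong alternatives have a common mean. By Hoeffding's inequality, they are all within $\varepsilon/2$ of that mean, except with probability $2me^{-\beta n\varepsilon^2}$. Then part 1 applies.

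Alternatively, the sum of their squared deviations has expectation at most $m/(8\beta n)$. By Markov's inequality, it is at most $3/8$, except with probability $m/(3\beta n)$. In that case, the uniform weights on the group have $\Psi_\varepsilon(B^\top u)\le11/16<\ln2$, which again suffices. ∎

Define the *exceptional set*

$$E(B)=\{b:|r_b|\ge\beta e^V/8\}.$$

It does not depend on $a^*$ or on $Z$.

**Theorem 3.** *Let $0\le\varepsilon\le\beta/8$, and let $B$ be any baseline profile. Then $|E(B)|\le24/\beta^2$. If the truth is $\beta$-supported and $a^*\notin E(B)$, it leads every other alternative outside $E(B)$ by at least $\beta/16$. In particular, its rank is at most $1+24/\beta^2$.*

*Proof.* Put $\theta=\beta e^V\ge\beta$. Since $\|r\|_2^2\le2V$,

$$|E(B)|\le\frac{128\,Ve^{-2V}}{\beta^2}\le\frac{64}{e\beta^2}<\frac{24}{\beta^2}.$$

Lemma 1 gives $\zeta\ge\theta$. By Lemma 2, the lead is at least $\theta(\frac12-\frac18-\frac5{16})=\theta/16$. ∎

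**Interpretation.** If $a^*$ is uniform and independent of $B$, it is exceptional with probability at most $24/(\beta^2m)$. A shortlist whose length depends on neither $n$ nor $m$ then contains a supported truth with high probability for large $m$. The remaining voters may coordinate, and may even see the experts' baseline ballots. With the experts of Proposition 1 and $\varepsilon=\beta/8$, it suffices to have $O(\beta^{-3}\ln m)$ voters.

### 6.2 Neutral Biases

Under neutrality, the exceptional set is usually empty. The following bound is uniform over all forms of dependence among voters.

**Theorem 4.** *Fix $0\le\varepsilon\le\beta/8$. Let $B$ be a random $n\times M$ baseline profile whose law is invariant under permutations of the columns. For each $2\le m\le M$, consider any election of the form (1) with baseline $B_{[m]}$. Let $e_m$ be the probability that its truth is $\beta$-supported but is not the unique winner of the overlap rule. Then*

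$$\sum_{m=2}^M\frac{e_m}m\le\frac{128}{\beta^2}.$$

*Proof.* Put $V_m=V(B_{[m]})$ and $\varphi(m)=\mathbb E\,e^{-2V_m}$. By Lemma 3, $\varphi$ is nonincreasing, with values in $[0,1]$.

Fix $m$ and two disjoint sets $S_1,S_2\subseteq[m]$ of size $\lfloor m/2\rfloor$. By Theorem 3, the event defining $e_m$ requires some $b\in E(B_{[m]})$. This $b$ lies outside some $S_k$, and Lemma 3 gives

$$e^{-2V(B_{S_k})}-e^{-2V_m}\ge2e^{-2V_m}\big(V_m-V(B_{S_k})\big)\ge e^{-2V_m}\,r_b(B_{[m]})^2\ge\frac{\beta^2}{64}.$$

The left side is always nonnegative for both values of $k$. Sum over $k$, take expectations and use the symmetry of the columns. This yields

$$e_m\le\frac{128}{\beta^2}\big(\varphi(\lfloor m/2\rfloor)-\varphi(m)\big).$$

Now divide by $m$ and sum. The increment $\varphi(l)-\varphi(l+1)$ occurs only for $l+1\le m\le2l+1$, and these values of $1/m$ sum to at most 1. The increments themselves sum to at most 1. ∎

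Thus, if $m\in\{2,\dots,M\}$ is drawn with probability proportional to $1/m$, a supported truth fails to win with probability $O(1/(\beta^2\ln M))$.

## 7 Lower Bounds

Theorems 3 and 4 are optimal up to constants, even among randomized rules that know the noise model and have arbitrarily many voters. For a general rule, let $e_m$ be the probability that the truth is $\beta$-supported and is not returned.

**Theorem 5.** *Let $0<\beta\le1/6$, and let $L$ be the largest even integer not exceeding $1/(18\beta^2)$, so that $L\ge1/(36\beta^2)$. The following hold for every $\varepsilon\ge0$.*

1. *For each $m>L$, there is a model with $a^*$ uniform and independent of $B$, and an event of probability $1-L/m$, with the following property. Given this event, the truth is $\beta$-supported with probability tending to one as $n\to\infty$. Yet any list of $k$ alternatives computed from the ballots contains it with probability at most $k/(L+1)$.*
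2. *There is a neutral population with a sound subpopulation in which every rule has $e_m\ge1/44$ for all $2\le m<2^{L+1}$, once $n$ is large. In particular, $\sum_m e_m/m\ge L/64$.*

*Proof.* Each voter independently draws traits $x\in\{0,1\}^L$. Writing $|x|$ for the number of ones, their law is

$$\Pr(x)=\begin{cases}2^{1-L}&\text{if }|x|>L/2,\\ 2^{-L}&\text{if }|x|=L/2,\\ 0&\text{otherwise.}\end{cases}$$

Each alternative has a *kind* in $\{0,\dots,L\}$. In the baseline, a voter approves an alternative of kind $\ell\ge1$ exactly when $x_\ell=1$. She decides on each alternative of kind 0 by a fresh fair coin.

Voters with $|x|=L/2$ are experts and always approve the truth. The others ignore the truth. The experts are sound, and their mass is

$$\alpha=\binom L{L/2}2^{-L}\ge\frac1{\sqrt{2L}}\ge3\beta.$$

Suppose that the truth has kind 0. As $n\to\infty$, the informed voters form a fraction $\alpha/2$ of the electorate, and they approve each wrong alternative with frequency $1/2$. The uniform weights $u$ on them satisfy

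$$\Phi_B(u)\le\ln(2/\alpha)+1/8+o(1)<\ln(1/\beta).$$

So the truth is $\beta$-supported with probability tending to one.

Now let $y$ indicate that a voter approves the truth. If $|x|>L/2$, then $y$ is a fair coin. If $|x|=L/2$, then $y=1$. Hence $(x,y)$ is uniform on the vectors in $\{0,1\}^{L+1}$ with a majority of ones. *This law is symmetric in all $L+1$ coordinates.*

For part 1, assign the kinds $1,\dots,L$ to distinct uniformly random alternatives, and kind 0 to the rest. The truth has kind 0 with probability $1-L/m$. Condition on this event, and reveal the unordered set consisting of $a^*$ and the $L$ special alternatives. The law of the profile does not depend on which member is true. The truth therefore remains uniform on this set after the ballots are seen.

For part 2, draw the kinds independently. Kind $\ell\ge1$ has probability $\gamma_\ell=2^{-\ell-1}$, and kind 0 has the remaining probability, which is at least $1/2$. Let $2^\ell\le m<2^{\ell+1}$. The probability that the truth has kind 0 and exactly one alternative $b$ has kind $\ell$ is at least

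$$\tfrac12(m-1)\gamma_\ell(1-\gamma_\ell)^{m-2}\ge\frac1{8e}.$$

On this event, reveal the unordered pair $\{a^*,b\}$ and all other kinds. The two choices of truth are equally likely and give the same law of the profile. Every rule therefore errs with conditional probability at least $1/2$. Hence $e_m\ge1/(16e)-o(1)\ge1/44$ for large $n$. Finally, $\sum_{2\le m<2^{L+1}}1/m\ge L\ln2$, and $(\ln2)/44>1/64$. ∎

**The conditions of Theorem 1.** Part 2 shows that $m$ must grow. Three simple examples show that other conditions cannot be dropped.

- *The number of voters.* Let all voters independently approve wrong alternatives with probability $1/2$ and the truth with probability $(1+\delta)/2$. The profile carries at most $n\delta^2$ nats about $a^*$. By Fano's inequality, any rule succeeds with probability at most $(n\delta^2+\ln2)/\ln m$. Success for every $\delta>0$ therefore requires $\ln m=o(n)$.
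- *The sound subpopulation.* In the same model, take $\delta\le1/2$ and make each alternative a decoy with probability $1/2$. Let every voter's approval probability for a decoy rise by $\delta/2$. A truth that is not a decoy is then indistinguishable from about $m/2$ wrong alternatives.
- *Monotonicity.* Let all wrong alternatives be approved by fair coins. Let each voter, with equal probabilities, either always approve or always reject the truth. The profile is then independent of $a^*$.

## 8 Conclusion

The sizes of approval ballots carry information about individual errors, and their overlaps carry information about shared errors. A rule that uses both satisfies a jury theorem for every neutral population with a sound subpopulation, however small. Without neutrality, it places a well-supported truth on a shortlist of optimal order, outside a bounded set of exceptions. It needs no second question, no predictions about other voters and no verified answers.

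The results have two main limitations. First, model (1) excludes voters who act against the truth, and voters for whom recognizing the truth displaces another approval. It contains Condorcet noise with $p_i\ge1/2$, but not every approval Mallows model. Second, the guarantees are meaningful only for questions with many alternatives, which Theorem 5 shows to be unavoidable in the worst case. We have not tested the rule on data, and its behavior on questions with few alternatives remains to be studied.
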